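# Rates of Escape from Boundary Points under Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins and Posch (2005) proved that Erev–Roth reinforcement learning has probability zero of converging to a linearly unstable rest point of the adjusted replicator dynamics. We determine how quickly such points are left. Consider any finite game with bounded nonnegative payoffs, and any rest point at which every player has a positive expected payoff. The probability that play stays near this point until period $n$ obeys a power law with an explicit exponent, which is positive precisely when the point is linearly unstable. The exponent is exact in the limit of small neighbourhoods, and for each small neighbourhood if the point is hyperbolic. At boundary points that are not Nash equilibria it depends on the initial propensities, so the mean differential equation does not determine it. As an application, in every $2\times2$ coordination game with positive payoffs, the expected time needed to settle near a pure equilibrium is infinite.

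*JEL classification:* C72, C73, D83.
*Keywords:* learning in games, reinforcement learning, stochastic approximation, exit times.

## 1 Introduction

Learning models are often used to argue that certain outcomes of a game will not be observed, because adaptive players would abandon them. The force of this argument depends on how long the players take. The point matters especially for the reinforcement model of Roth and Erev (1995) and Erev and Roth (1998), which was designed to describe the intermediate term, and in which learning slows as experience accumulates.

The basic exclusion result for this model is Theorem 1 of Hopkins and Posch (2005); see also Laslier et al. (2001) and Beggs (2005). It states that, if payoffs are bounded and bounded away from zero, play converges with probability zero to any given rest point that is not a Nash equilibrium, or that is linearly unstable under the adjusted replicator dynamics.

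In this paper we replace that conclusion by matching upper and lower bounds. For any rest point at which all expected payoffs are positive, the probability of remaining nearby until period $n$ behaves like $n^{-\beta}$, up to an error in the exponent that vanishes as the neighbourhood shrinks. The exponent has two parts. One is the total rate of expansion among the actions in use. The other has a term for each unused action that would do better, proportional to the initial propensity of that action. The number of players is arbitrary. The rest point may lie on any face and need not be isolated or hyperbolic, and realised payoffs may be zero. The theorem of Hopkins and Posch follows on letting $n\to\infty$.

The general non-convergence theorems of Pemantle (1990), Brandière (1998), Benaïm (1999) and Raimond and Tarrès (2023) are qualitative. They also require noise that does not vanish in the unstable directions, which fails for unused actions. Ianni (2014) treats the complementary question of remaining near a strict equilibrium. We know of no earlier result giving the rate of escape from boundary rest points of games.

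Power laws of this kind have been found in two other settings. The first is urns with two colours. Oliveira (2009) obtains one at the interior unstable point of a nonlinear urn. Jiang et al. (2015, 2016) bound the time of the last tie in a Pólya urn with unequal fitnesses. Their lower bound depends on the initial composition and agrees with our formula for one player with two actions and zero–one payoffs. It is the closest precedent for our boundary term. The second setting is diffusions with small nondegenerate noise. Mikami (1995) conjectured the exponent for long stays near an unstable point, and Bakhtin and Chen (2021) established it, with finer asymptotics, for smoothly linearisable repellers with distinct real eigenvalues. Our lower bound follows the picture behind their exponent, in which each unstable direction must be restrained for its own length of time.

Section 2 describes the model and explains informally where the exponent comes from. Section 3 states and proves the main result. Section 4 applies it to potential games.

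## 2 The Problem with Boundary Points

There are $N\ge1$ players, who play a finite game in periods $n=0,1,\dots$. Let $\mathcal A$ be the disjoint union of their action sets, and let $i(a)$ be the owner of action $a$. Each action has a propensity $q_{a,n}$, with $q_{a,0}>0$ given. The players choose independently, with probabilities

$$x_{a,n}=\frac{q_{a,n}}{Q_n^{i(a)}},\qquad Q^i_n=\sum_{a:\,i(a)=i}q_{a,n}.\tag{1}$$

If the profile $s$ is chosen, player $i$ receives $U^i_n(s)$. Propensities are then updated by

$$q_{a,n+1}=q_{a,n}+\sigma_{a,n},\tag{2}$$

where $\sigma_{a,n}$ is the owner's payoff if $a$ was chosen, and zero if not. We write $\mathcal F_n$ for the history before period $n$.

We make the following assumptions throughout. The vector $U_n(s)$ lies in $[0,M]^N$ and is independent of the history and of the current choices. Its law may vary with $n$, but

$$u^i(s)=E\,U^i_n(s)\qquad\text{and}\qquad\pi^i(s)=\Pr(U^i_n(s)>0)$$

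do not, and $\sup_n\Pr(0<U^i_n(s)<t)\to0$ as $t\downarrow0$. This covers all bounded nonnegative payoffs whose law is constant over time. It also covers the setting of Hopkins and Posch, where $\pi^i\equiv1$.

The rest of this section is heuristic and is not used in the proofs. Take the first example of Hopkins and Posch, in which action U pays 2 and action D pays 1, whatever the opponent does. How likely is a player to be still playing mostly D in period $n$?

Let her initial propensity for U be $c$. While D predominates, $Q_k\approx k$, so she avoids U until period $t$ with probability about $\prod_{k\le t}(1-c/k)\approx t^{-c}$. After that her propensity for U grows like $(k/t)^2$. This stays small relative to $k$ until period $n$ provided $t\gg\sqrt n$. The answer should therefore be $n^{-c/2}$. But $c$ does not appear in the mean differential equation, so no analysis of that equation alone can give the rate.

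A different mechanism operates at a mixed equilibrium. There a displacement along an eigenvector with eigenvalue $\mu>0$ is magnified by the factor $n^\mu$. The accumulated noise must cancel to an accuracy of $n^{-\mu}$, which should have probability about $n^{-\mu}$.

At a general boundary point both mechanisms are present, and they interact. Once a better action comes into use, it changes the other players' payoffs and pushes them along the unstable directions of the face. We show that the exponents nevertheless add.

## 3 The Main Result

This section contains Theorem 1 and its proof. Proposition 1 bounds the contribution of the actions in use, Proposition 2 adds that of the unused actions, and Proposition 3 gives the matching lower bound.

Let $\Delta$ be the set of mixed profiles. For $x\in\Delta$, let $u_a(x)$ be the expected payoff of $a$ against the other players' strategies, and let $\pi_a(x)$ be the probability that this payoff is positive. Put $v^i(x)=\sum_{i(a)=i}x_au_a(x)$. The adjusted replicator dynamics are

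$$\dot x_a=x_a\Big(\frac{u_a(x)}{v^{i(a)}(x)}-1\Big).\tag{3}$$

By a *rest point* we always mean one with $v^i(\bar x)>0$ for every $i$, so that (3) is defined near it. We abbreviate $\bar u_a=u_a(\bar x)$, $\bar\pi_a=\pi_a(\bar x)$ and $\bar v_a=v^{i(a)}(\bar x)$.

Let $K$ be the support of $\bar x$. The linearisation of (3) at $\bar x$ has *face eigenvalues*, which belong to the dynamics restricted to profiles supported in $K$. It also has a *transversal eigenvalue* $\lambda_a=\bar u_a/\bar v_a-1$ for each $a\notin K$. The point is *linearly unstable* if some eigenvalue has positive real part, and *hyperbolic* if none has zero real part. The set $B=\{a\notin K:\lambda_a>0\}$ of better replies is empty exactly when $\bar x$ is a Nash equilibrium.

**Definition 1** *Let $\Lambda$ be the sum of the positive real parts of the face eigenvalues, counted with multiplicity. The escape exponent of $\bar x$ is*

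$$\beta=\Lambda+\sum_{a\in B}\bar\pi_a\,q_{a,0}\Big(\frac1{\bar v_a}-\frac1{\bar u_a}\Big).\tag{4}$$

Thus $\beta>0$ if and only if $\bar x$ is linearly unstable. For a neighbourhood $\mathcal N$ of $\bar x$ in $\Delta$, define the exit time

$$\tau(\mathcal N,m)=\inf\{k\ge m:x_k\notin\mathcal N\}.$$

**Theorem 1** *Consider the process (1), (2) with positive initial propensities and payoffs as in Section 2. Let $\bar x$ be a rest point of (3) at which every player has a positive expected payoff, and let $\beta$ be its escape exponent.*

*A) For every $\epsilon>0$ there are a neighbourhood $\mathcal N$ of $\bar x$ and a constant $C$ such that*

$$\Pr(\tau(\mathcal N,m)>n)\le Cm^Cn^{-\beta+\epsilon}\qquad\text{for all }1\le m\le n.$$

*B) For every neighbourhood $\mathcal N$ of $\bar x$ and every sufficiently large $m$,*

$$\Pr(\tau(\mathcal N,m)>n)\ge n^{-\beta-o(1)}\qquad\text{as }n\to\infty.$$

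*C) If $\bar x$ is hyperbolic, the neighbourhood in A) can be chosen independently of $\epsilon$. Hence $\Pr(\tau(\mathcal N,m)>n)=n^{-\beta+o(1)}$ for each sufficiently small $\mathcal N$ and all sufficiently large $m$.*

In case C), the exit time has finite moments of all positive orders below $\beta$ and infinite moments of all orders above $\beta$.

**Corollary 1** *With probability one, $x_n$ does not converge to any linearly unstable rest point.*

**Proof:** By A), each such point has an open neighbourhood outside which the process is found infinitely often, almost surely. Countably many of these neighbourhoods cover all such points. ∎

This contains parts A) and B) of the theorem of Hopkins and Posch, and their Lemma 4 reduces their part C) to part B). Conversely, our part B) shows that a rest point which is not linearly unstable is not left at any polynomial rate.

Their second example shows both terms of (4) at work. It is a symmetric game in which U and D pay 4 when matched and 2 otherwise, while a third action pays a constant $w$. Let both players mix equally between U and D. The face eigenvalues are $\pm1/3$. If the players' initial propensities for the third action are $c^1$ and $c^2$, then

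$$\beta=\tfrac13+(c^1+c^2)\max\{0,\ \tfrac13-\tfrac1w\}.$$

We turn to the proof. Constants may depend on the game, on $\bar x$ and on $q_0$. The implied constants in $O(\epsilon)$ and $O(\gamma)$ below do not depend on the auxiliary parameters. An event is *negligible* if its probability is $O(n^{-\nu})$ for every $\nu$.

It is convenient to work with $p_n=q_n/n$. For a vector $p$, put $S^i=\sum_{i(a)=i}p_a$, $x_a=p_a/S^{i(a)}$ and $F_a(p)=x_au_a(x)$. Then $E[\sigma_n|\mathcal F_n]=F(p_n)$. The mean equation $\dot p=F(p)-p$ is equivalent to

$$\dot x_a=x_a\,\frac{u_a(x)-v^{i(a)}(x)}{S^{i(a)}},\qquad\dot S^i=v^i(x)-S^i,\tag{5}$$

which is the system used by Hopkins and Posch. It has the rest point $\bar p_a=\bar x_a\bar v_a$. Put $y_n=p_n-\bar p$, write the mean equation as $\dot y=b(y)$, and let $\varphi_t$ be its flow and $J=Db(0)$.

Let $\mu_1<\dots<\mu_r$ be the distinct positive real parts of the eigenvalues of $J$, where possibly $r=0$, and put $\mu_0=0$. Decompose

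$$\mathbb R^{\mathcal A}=X_0\oplus X_1\oplus\dots\oplus X_r$$

into $J$-invariant subspaces, with $X_0$ for real parts at most zero and $X_l$ for real part $\mu_l$. We use an inner product that makes these subspaces orthogonal. Let $P_l$ be the projection onto $X_l\oplus\dots\oplus X_r$, so that $P_0=I$ and $P_{r+1}=0$. Finally, put

$$V=\{y:y_a=0\text{ for }a\notin K\},\qquad V_l=V\cap X_l,\qquad V^+=V_1\oplus\dots\oplus V_r,$$

and let $d_l=\dim V_l$ and $d=\dim V^+$.

**Lemma 1** *(i) For $a\notin K$ we have $(Jy)_a=\lambda_ay_a$, so $V$ is $J$-invariant. The eigenvalues of $J$ on $V$ are the face eigenvalues and $N$ copies of $-1$. In particular $\Lambda=\sum_{l\ge1}d_l\mu_l$.*

*(ii) Let $\bar\sigma_k\in V$ be the increment in period $k$ when the players use $\bar x$, and let $\Pi$ be the orthogonal projection onto $V^+$. There is $c>0$ such that $\operatorname{Var}\langle z,\bar\sigma_k\rangle\ge c|\Pi z|^2$ for all $z$ and $k$.*

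**Proof:** For $a\notin K$ we have $b_a(y)=y_a(u_a(x)/S^{i(a)}-1)$, which gives the first claim. On the face, the Jacobian of (5) is block triangular. Its diagonal blocks are the face Jacobian of (3) and $-I$. This proves (i).

Let $\bar\sigma(s)$ be the mean increment given the profile $s$. Let $H$ be the span of the vectors $\bar\sigma(s)-\bar p$, over the profiles $s$ that $\bar x$ plays with positive probability. For small $y\in V$, the vector $F(\bar p+y)$ is an average of these $\bar\sigma(s)$, so $F(\bar p+y)-\bar p\in H$. Differentiating gives $(J+I)V\subset H$. Since $J+I$ maps $V^+$ onto itself, $V^+\subset H$.

The covariance of $\bar\sigma_k$ dominates that of its conditional mean $\bar\sigma(s)$. The latter does not depend on $k$ and has range $H$. This proves (ii). ∎

Both bounds use a change of measure. A *tilt with constant $C_0$* is a sequence of weights $w_k=w_k(q_k,\sigma_k)\in[0,1]$ whose conditional means $\bar w_k=E[w_k|\mathcal F_k]$ satisfy

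$$\bar w_k>0,\qquad1-\bar w_k\le C_0/\min_iQ^i_k.$$

Let $\Pr'$ be the law under which step $k$ has conditional density $w_k/\bar w_k$ relative to its original law. The two conditional laws differ by at most $1-\bar w_k$ in total variation. For $A\in\mathcal F_n$,

$$E\Big[1_A\prod_{k<n}w_k\Big]=E'\Big[1_A\prod_{k<n}\bar w_k\Big].\tag{6}$$

The original process is the case $w_k\equiv1$.

We study tilted processes over blocks of periods $[k,Rk]$, where $R\ge2$ is an integer. For $t>0$ write $t^J=e^{J\log t}$, and put $L=R^J$ and $f=\varphi_{\log R}$. Define

$$\Theta=\sqrt k\max_{k\le j\le Rk}|y_j-\varphi_{\log(j/k)}(y_k)|,\qquad\zeta=\sqrt k\,L^{-1}(y_{Rk}-f(y_k)).$$

Constants with subscript $R$ may depend on $R$, $C_0$ and the number $c_1$ below, but not otherwise on the tilt.

**Lemma 2** *Fix $R$, $C_0$ and $c_1>0$.*

*(i) If $\min_iQ^i_k\ge c_1k$, then $\Pr'(\Theta>t\,|\,\mathcal F_k)\le C_Re^{-t^2/C_R}$ for all $t>0$.*

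*(ii) For all $\eta>0$ and $\nu\ge1$ there is $\delta>0$ with the following property. If $|y_k|\le\delta$ and $k\ge1/\delta$, then, conditionally on $\mathcal F_k$, the block can be coupled with a centred Gaussian vector $G$ in $V^+$ so that $\|P_1\zeta-G\|_{L^\nu}\le\eta$. The covariance of $G$ has its eigenvalues on $V^+$ in $[c_2,1/c_2]$, where $c_2>0$ depends only on the game and $\bar x$.*

**Proof:** Let $\xi_j=\sigma_j-E'[\sigma_j|\mathcal F_j]$, a bounded martingale difference. Within the block,

$$y_{j+1}-y_j=\frac{b(y_j)+\xi_j+O_R(1/k)}{j+1}.$$

Propensities never decrease, and $\dot S^i\ge-S^i$. So the process and the solution of the mean equation both stay in a compact convex set on which $S^i\ge c_1/R$ and $b$ is smooth. The solution satisfies the same recursion without $\xi_j$. By the discrete Gronwall inequality, the differences $\hat y_j=y_j-\varphi_{\log(j/k)}(y_k)$ satisfy

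$$\max_j|\hat y_j|\le C_R\Big(\frac1k+\max_{j<Rk}\Big|\sum_{h=k}^j\frac{\xi_h}{h+1}\Big|\Big).$$

The maximal form of Azuma's inequality gives (i).

In (ii), part (i) applies because $y_k$ is small. The two drifts differ by $J\hat y_j+O_R((|y_k|+|\hat y_j|)|\hat y_j|)$. Also $\prod_{j<h<Rk}(I+J/(h+1))=(Rk/j)^J+O_R(1/k)$. Variation of constants therefore gives

$$\zeta=\sqrt k\sum_{j=k}^{Rk-1}\frac{(j/k)^{-J}\xi_j}{j}+O_R\Big(|y_k|\Theta+\frac{1+\Theta^2}{\sqrt k}\Big).\tag{7}$$

The conditional covariance of $\xi_j$ differs from the covariance of $\bar\sigma_j$ by $O_R(|y_k|+(1+\Theta)/\sqrt k)$.

Let $\Gamma_k$ be the covariance of $\sqrt k\sum_jj^{-1}P_1(j/k)^{-J}\bar\sigma_j$, with the $\bar\sigma_j$ independent. This vector lies in $V^+$. Since $\sup_{t\ge1}\|P_1t^{-J}\|<\infty$, the matrix $\Gamma_k$ is bounded independently of $R$ and $k$. For $j<2k$, the map $P_1(j/k)^{-J}$ sends $V^+$ onto itself with uniformly bounded inverse. By Lemma 1(ii), these terms alone bound $\Gamma_k$ below on $V^+$, again independently of $R$ and $k$. This fixes $c_2$.

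Suppose (ii) failed along a sequence of times, states and tilts with $|y_k|+1/k\to0$. Pass to a subsequence on which $\Gamma_k\to\Gamma$. After applying $P_1$, the martingale in (7) has increments tending uniformly to zero, and its summed conditional covariances tend to $\Gamma$ in probability. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), $P_1\zeta$ converges in law to $N(0,\Gamma)$. By (i), all its moments are bounded, so it also converges in the Wasserstein distance of order $\nu$. This supplies the coupling, a contradiction. ∎

We next need coordinates that follow the unstable directions. From now on $\epsilon>0$ is less than a third of each gap $\mu_l-\mu_{l-1}$, and $R$ is so large that

$$|Lz|\le R^{\mu_l+\epsilon}|z|\ \text{ on }X_l\ (l\ge0),\qquad|Lz|\ge R^{\mu_l-\epsilon}|z|\ \text{ on }X_l\ (l\ge1).\tag{8}$$

The construction is the classical one of Lyapunov and Perron.

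**Lemma 3** *For each $\eta\in(0,1/2)$ there are $\delta>0$ and maps $D_l:\mathbb R^{\mathcal A}\to\operatorname{im}P_l$, with $D_0=I$ and $D_{r+1}=0$, such that $D_l(0)=0$ and $D_l-P_l$ is $\eta$-Lipschitz. Moreover, for $|y|\le\delta$:*

*(a) $|D_l(f(y))-LD_l(y)|\le\eta|D_l(y)|$;*

*(b) $|D_{l'}(y)-P_{l'}D_l(y)|\le\eta|D_l(y)|$ whenever $l'\ge l$;*

*(c) for $1\le l\le r$ and $a\notin K$, the coordinate $D_l(y)_a$ equals $y_a$ if $\lambda_a\ge\mu_l$, and is zero otherwise.*

**Proof:** Let $g$ be obtained by applying $f-L$ after the radial retraction onto the $\delta$-ball, and put $\tilde f=L+g$. Then $\tilde f=f$ on that ball, and $\operatorname{Lip}g\to0$ as $\delta\to0$.

For $1\le l\le r$ put $\rho_l=R^{(\mu_{l-1}+\mu_l)/2}$. Given $z\in\ker P_l$, consider the following equation for a sequence $(y^t)_{t\ge0}$:

$$y^t=L^tz+\sum_{j<t}L^{t-1-j}(I-P_l)g(y^j)-\sum_{j\ge t}L^{t-1-j}P_lg(y^j).$$

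By (8), the right side has Lipschitz constant $O_R(\operatorname{Lip}g)$ in the norm $\sup_t\rho_l^{-t}|y^t|$, so it is a contraction for small $\delta$. Its fixed point is the unique $\tilde f$-orbit of finite norm with $(I-P_l)y^0=z$. Hence

$$W_l=\{y:\sup_t\rho_l^{-t}|\tilde f^t(y)|<\infty\}$$

is the graph of a map $h_l:\ker P_l\to\operatorname{im}P_l$, with $h_l(0)=0$ and $\operatorname{Lip}h_l=O_R(\operatorname{Lip}g)$. Put $W_0=\{0\}$ and $W_{r+1}=\mathbb R^{\mathcal A}$. The sets $W_l$ are forward invariant under $\tilde f$ and increase with $l$.

Define $D_l(y)=P_ly-h_l(y-P_ly)$. Then $y'=y-D_l(y)$ lies in $W_l$, so $D_l(\tilde f(y'))=0$ and $D_{l'}(y')=0$. The maps $D_l\circ\tilde f-P_lL$ and $D_{l'}-P_{l'}$ are $\eta$-Lipschitz for small $\delta$. Comparing their values at $y$ and $y'$ gives (a) and (b).

By Lemma 1(i), statement (c) holds with $P_l$ in place of $D_l$. If $\lambda_a<\mu_l$, it follows for $D_l$ because $D_l$ takes values in $\operatorname{im}P_l$. If $\lambda_a\ge\mu_l$, the hyperplane $\{y_a=0\}$ contains $\ker P_l$ and is preserved by $L$, $P_l$ and $g$. It therefore contains the fixed sequence, and $h_l(z)_a=0$. ∎

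Put $Z_l(k)=\sqrt k\,D_l(y_k)$. Suppose that $\delta$ is small enough for Lemmas 2 and 3, that $|y_k|\le\delta$ and that $k\ge1/\delta$. We have $y_{Rk}=f(y_k)+k^{-1/2}L\zeta$, and $\|L^{-1}\|\le1$ on $\operatorname{im}P_1$. So for $1\le l\le r$,

$$Z_l(Rk)=R^{1/2}L(Y_l+e_l),\qquad Y_l=Z_l(k)+P_lG,\qquad|e_l|\le\eta|Y_l|+\omega.\tag{9}$$

Here $e_l\in\operatorname{im}P_l$, and $\omega=\eta|G|+\eta\|L\||\zeta|+|P_1\zeta-G|$ satisfies $\|\omega\|_{L^\nu}\le C_{R,\nu}\,\eta$.

Let $\mathcal S_\delta(m,n)$ be the event that $|y_k|\le\delta$ for all $m\le k\le n$. We bound its probability by a drift inequality for negative powers of distances, a device familiar from Eskin, Margulis and Mozes (1998).

**Proposition 1** *For all $\epsilon>0$ and $C_0$ there are $\delta>0$ and $C$ such that, for every tilt with constant $C_0$ and all $1\le m\le n$,*

$$\Pr{}'(\mathcal S_\delta(m,n))\le Cm^Cn^{-\Lambda+\epsilon}.$$

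**Proof:** We may assume that $d>0$ and that $\epsilon$ is small. Products below run over the $l\ge1$ with $d_l>0$. Put

$$\Phi_k=\prod_l(1+|Z_l(k)|)^{-(1-\epsilon)d_l},\qquad A_l=R^{\mu_l+1/2-\epsilon}.$$

By (8) and (9), $|Z_l(Rk)|\ge A_l(|Y_l|/2-\omega)$. Hence $A_l|Y_l|\le2(1+|Z_l(Rk)|)(1+A_l\omega)$. Also $1+|Z_l(k)|\le(1+|Y_l|)(1+|G|)$. Together these give

$$\frac{1+|Z_l(k)|}{1+|Z_l(Rk)|}\le\frac2{A_l}(1+A_l\omega)(1+|G|)\Big(1+\frac1{|Y_l|}\Big).\tag{10}$$

Projecting orthogonally onto $V_l$ gives $|Y_l|\ge|z_l+G_l|$, where $z_l\in V_l$ is known at time $k$ and $G_l$ is the component of $G$ in $V_l$. The density of $G$ is at most a constant times $\prod_le^{-c_2|g_l|^2/2}$. Therefore

$$E'\Big[\prod_l\Big(1+\frac1{|Y_l|}\Big)^{(1-\epsilon/2)d_l}\Big|\mathcal F_k\Big]\le C\prod_l\sup_{z\in V_l}\int_{V_l}\Big(1+\frac1{|z+g|}\Big)^{(1-\epsilon/2)d_l}e^{-c_2|g|^2/2}dg.$$

The right side is finite because $(1-\epsilon/2)d_l<\dim V_l$, and it does not depend on $R$.

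Now multiply the appropriate powers of (10) and apply Hölder's inequality. The factors involving $\omega$ and $G$ require moments of an order $\nu$ that depends only on $\epsilon$ and $d$. Provided $A_l\|\omega\|_{L^\nu}\le1$ for each $l$, we obtain

$$E'[\Phi_{Rk}|\mathcal F_k]\le C_\epsilon\prod_lA_l^{-(1-\epsilon)d_l}\,\Phi_k,$$

with $C_\epsilon$ independent of $R$. Choose $R$ so that also $R^\epsilon\ge C_\epsilon$. Then choose $\eta$ so that the proviso holds, and then $\delta$. Whenever $|y_k|\le\delta$ and $k\ge1/\delta$,

$$E'[\Phi_{Rk}|\mathcal F_k]\le R^{-\Lambda-d/2+O(\epsilon)}\Phi_k.$$

Let $m'=\max(m,\lceil1/\delta\rceil)$. We may assume $m'\le n$. Let $k$ be the last of the times $R^jm'$ not exceeding $n$. Iterating, and using $\Phi_{m'}\le1$, gives

$$E'[\Phi_k1_{\mathcal S_\delta(m,n)}]\le(k/m')^{-\Lambda-d/2+O(\epsilon)}.$$

On $\mathcal S_\delta(m,n)$ we have $\Phi_k\ge ck^{-d/2}$. Since $k>n/R$ and $\epsilon$ is arbitrary, the result follows. ∎

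We now bring in the unused actions. For $a\in B$ put

$$\kappa_a=\frac{\bar\pi_aq_{a,0}}{\bar v_a},\qquad\alpha_a=\frac{\bar\pi_aq_{a,0}}{\bar u_a}=\frac{\kappa_a}{1+\lambda_a},$$

so that $\beta=\Lambda+\sum_{a\in B}(\kappa_a-\alpha_a)$. Following Posch (1997), Hopkins and Posch used $1/x_a$ as a supermartingale. We use instead the power $-\alpha_a$ of the propensity, and treat it as a tilt so that it can be combined with Proposition 1.

**Proposition 2** *For every $\epsilon>0$ there are $\delta>0$ and $C$ such that $\Pr(\mathcal S_\delta(m,n))\le Cm^Cn^{-\beta+\epsilon}$ for all $1\le m\le n$.*

**Proof:** For $a\in B$ and a large constant $h$, put

$$\phi_a(q)=q^{-\alpha_a}e^{-h\min(q,h)},\qquad\ell_a=1-\frac{\phi_a(q_{a,k+1})}{\phi_a(q_{a,k})},\qquad w_k=\prod_{a\in B}(1-\ell_a).$$

The variable $\ell_a\in[0,1)$ vanishes unless $a$ is played. Considering separately $q_{a,k}\le h$ and $q_{a,k}>h$ shows that $\ell_a\le(h+\alpha_aM)/q_{a,k}$. Since $a$ is played with probability $q_{a,k}/Q_k^{i(a)}$, the weights $w_k$ form a tilt.

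We claim that, for $h$ large and $x_k$ near $\bar x$,

$$q_{a,k}\,E[\ell_a\,|\,\mathcal F_k,\ a\text{ is played}]\ge\bar\pi_aq_{a,0}-\epsilon.\tag{11}$$

If $q_{a,k}\ge h-M$, use $\ell_a\ge1-(1+\sigma_{a,k}/q_{a,k})^{-\alpha_a}$. The left side of (11) is then at least $\alpha_au_a(x_k)-O(1/h)$, and $\alpha_a\bar u_a=\bar\pi_aq_{a,0}$.

If $q_{a,k}<h-M$, use $\ell_a\ge1-e^{-h\sigma_{a,k}}$ and $q_{a,k}\ge q_{a,0}$. By the assumptions on payoffs, the conditional mean of $1-e^{-h\sigma_{a,k}}$ tends uniformly to $\pi_a(x_k)$ as $h\to\infty$. This proves (11).

Let $|y_k|\le\delta$ with $\delta$ small. For $a\ne a'$ we have $E[\ell_a\ell_{a'}|\mathcal F_k]=O(k^{-2})$, since one player cannot choose both actions and different players choose independently. Use $w_k\le1-\sum_a\ell_a+\sum_{a\neq a'}\ell_a\ell_{a'}$ together with (11). For large $k$ this gives

$$\bar w_k\le1-\frac{\sum_a\kappa_a-O(\epsilon)}k.$$

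On the other hand the product of the weights telescopes. Since $q_{a,n}=O(n)$, we have $\prod_{k<n}w_k\ge cn^{-\sum_a\alpha_a}$. So (6) yields

$$cn^{-\sum_a\alpha_a}\Pr(\mathcal S_\delta(m,n))\le C(n/m)^{-\sum_a\kappa_a+O(\epsilon)}\Pr{}'(\mathcal S_\delta(m,n)).$$

Decrease $\delta$ if necessary and apply Proposition 1. ∎

For the lower bound, we first bring the process very close to $\bar p$ at a polynomial cost.

**Lemma 4** *For each neighbourhood $\mathcal N$ of $\bar x$ there are $m\ge2$ and $C_1\ge1$ such that, for every integer $t\ge m$, the event*

$$\{\tau(\mathcal N,m)>t,\quad|y_t|\le C_1t^{-1/2},\quad q_{a,t}=q_{a,0}\text{ for all }a\notin K\}$$

*has probability at least $t^{-C_1}$.*

**Proof:** Let $\overline{\Pr}$ be the law under which the players use $\bar x$ in every period, while $q_k$ and $x_k$ are still defined by (1) and (2). Then $q_k-q_0-k\bar p$ is a sum of independent, bounded, centred vectors in $V$. By the strong law and Chebyshev's inequality, the event has $\overline{\Pr}$-probability at least $1/2$ for suitable $m$ and $C_1$.

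The relative entropy $\mathrm{Ent}$ of $\overline{\Pr}$ with respect to $\Pr$ on $\mathcal F_t$ is the sum over $k<t$ of the $\overline{\Pr}$-expectations of

$$\sum_{a\in K}\bar x_a\log\frac{\bar x_a}{x_{a,k}}\ \le\ \sum_{a\in K}\frac{(\bar x_a-x_{a,k})^2}{x_{a,k}}+\sum_{a\notin K}x_{a,k}.$$

The right side is $O(|y_k|^2+1/k)$ when $|y_k|$ is below a small constant. The opposite event has exponentially small probability, and on it the right side is $O(k)$. Hence $\mathrm{Ent}=O(\log t)$. Now apply the entropy inequality $\overline{\Pr}(A)\log(1/\Pr(A))\le\mathrm{Ent}+\log2$, and increase $C_1$. ∎

**Proposition 3** *With $\mathcal N$ and $m$ as in Lemma 4, $\Pr(\tau(\mathcal N,m)>n)\ge n^{-\beta-o(1)}$.*

**Proof:** Fix $\gamma\in(0,1/2)$. Then choose, in this order, a small $\epsilon<\gamma/(4r+5)$, a large $R$, a small $\eta$ and a small $\delta$. Below, $o(1)$ refers to $n\to\infty$ with these fixed. For $0\le l\le r$ and $a\in B$, put

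$$\psi_l(k)=n^{-\gamma}(k/n)^{\mu_l},\qquad t_l=n^{(\mu_l+\gamma)/(\mu_l+1/2)},\qquad n_a=n^{(\lambda_a+2\gamma)/(\lambda_a+1)}.$$

Then $n^{2\gamma}=t_0<t_1<\dots<t_r<n$ and $t_0<n_a<n$. Moreover $\psi_l(k)\le k^{-1/2}$ if and only if $k\le t_l$.

The plan is to withhold reinforcement from $a$ until period $n_a$, and to keep $Z_l$ bounded until period $t_l$. Let $k_j=R^j\lfloor t_0\rfloor$, and let $j^*$ be the first index with $k_{j^*}>n$. Let $\Omega_0$ be the event of Lemma 4 with $t=k_0$.

Put $w_k=1$ for $k<k_0$. For $k\ge k_0$, let $w_k$ be the indicator that $\sigma_{a,k}=0$ for every $a\in B$ with $k<n_a$ and $q_{a,k}=q_{a,0}$. This is a tilt with constant $\sum_{a\in B}q_{a,0}$. Under $\Pr'$, on $\Omega_0$, we have $q_{a,k}=q_{a,0}$ for all $k\le\lceil n_a\rceil$.

*Step 1: accidents are negligible.* Work on $\Omega_0$, and let $\vartheta$ be the first $k\ge k_0$ with $|y_k|>\delta$. We say that an *accident* occurs

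- at time $k_{j+1}$, if $k_j<\vartheta$ and the variable $\Theta$ of the block $[k_j,k_{j+1}]$ exceeds $n^\epsilon$;
- at time $k\le\vartheta$, if $k\ge n_a$ and $q_{a,k}>n^\epsilon(k/n_a)^{1+\lambda_a+\epsilon}$ for some $a\in B$.

By Lemma 2(i), accidents of the first kind up to time $k_{j^*}$ are negligible under $\Pr'$.

For the second kind, take $\delta$ so small that $ku_a(x_k)/Q_k^{i(a)}\le1+\lambda_a+\epsilon/2$ for $k_0\le k<\vartheta$. Given $\nu\ge1$, take $h$ large. For large $n$ and $n_a\le k<\vartheta$,

$$E'\Big[\Big(\frac{q_{a,k+1}+h}{q_{a,k}+h}\Big)^\nu\Big|\mathcal F_k\Big]\le1+\frac{\nu\,(u_a(x_k)+O_\nu(1/h))}{\bar w_kQ_k^{i(a)}}\le1+\frac{\nu(1+\lambda_a+\epsilon)}k.$$

So $[(q_{a,k}+h)k^{-1-\lambda_a-\epsilon}]^\nu$, started at $\lceil n_a\rceil$ and stopped at $\vartheta$, is a supermartingale. The maximal inequality bounds the probability of such an accident by $O_\nu(n^{-\epsilon\nu})$, and $\nu$ is arbitrary.

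*Step 2: staying on course keeps the process near $\bar p$.* Say that the process is *on course* at $k_j$ if $|Z_l(k_j)|\le2C_1$ for every $l$ with $k_j\le t_l$. On $\Omega_0$ this holds at $k_0$, and at later times it concerns only $l\ge1$. Let $\Omega_j$ be the part of $\Omega_0$ on which the process is on course at $k_0,\dots,k_j$ and there is no accident up to time $k_j$.

We claim that on $\Omega_j$ we have $y_k=o(1)$ uniformly for $k_0\le k\le k_j$, and that, if $j<j^*$,

$$z_l(j):=|D_l(y_{k_j})|\le n^{4(r+1-l)\epsilon}\max\{k_j^{-1/2},\psi_l(k_j)\}\qquad(0\le l\le r).\tag{12}$$

We use induction on $j$, the case $j=0$ being clear. By (12) with $l=0$ at the previous step, $|y_{k_{j-1}}|\le2n^{-\epsilon}$. There is no accident, so $|y_k|\le C_Rn^{-\epsilon}$ throughout $[k_{j-1},k_j]$. In particular $\vartheta>k_j$.

For $j'<j$, split $D_l(y_{k_{j'}})$ into its components in $X_l$ and in $\operatorname{im}P_{l+1}$. By (8) and Lemma 3(a), (b), for small $\eta$,

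$$z_l(j'+1)\le R^{\mu_l+2\epsilon}z_l(j')+\|L\|\,z_{l+1}(j')+2n^\epsilon k_{j'}^{-1/2},\tag{13}$$

where $z_{r+1}=0$.

If $k_j\le t_l$, then (12) holds because the process is on course. Otherwise let $j_0$ be the last index with $k_{j_0}\le t_l$. For $j_0\le j'<j$ we have $k_{j'}^{-1/2}\le C_R\psi_l(k_{j'})$. If $l<r$, we also have $\psi_{l+1}(k_{j'})\le\psi_l(k_{j'})$. So $z_l(j_0)\le C_R\psi_l(k_{j_0})$, and the last two terms of (13) total at most $C_Rn^{(4(r-l)+1)\epsilon}\psi_l(k_{j'})$.

In iterating (13), a term arising at step $j'$ is multiplied by at most $n^{2\epsilon}\psi_l(k_j)/\psi_l(k_{j'})$. There are $O(\log n)$ terms, so (12) follows for large $n$.

*Step 3: the cost of one block.* We show that, on $\Omega_j$ with $j<j^*$, the conditional $\Pr'$-probability of being on course at $k_{j+1}$ is at least $R^{-\epsilon}\chi_j$, where

$$\chi_j=\prod_{l\ge1:\ k_{j+1}\le t_l}R^{-d_l(\mu_l+1/2)}.$$

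If no index appears in this product there is nothing to prove. Otherwise let $l$ be the least one, and write $k=k_j$. By Lemma 3(b) it suffices to obtain $|Z_l(Rk)|\le1$.

Let $a\notin K$ have $\lambda_a\ge\mu_l$. There has been no accident and $k\le t_l$, so

$$q_{a,k}\le q_{a,0}+n^{2\epsilon}(k/n_a)^{1+\lambda_a}\le q_{a,0}+n^{2\epsilon-\gamma}k\,\psi_l(k)=o(\sqrt k).$$

By Lemma 3(c), $Z_l(k)$ is therefore within $o(1)$ of $V$. Applying $P_l$, it is within $o(1)$ of a point $z\in P_lV=V_l\oplus\dots\oplus V_r$, and $|z|\le2C_1+1$.

The ellipsoid $\{e\in P_lV:|R^{1/2}Le|\le1/2\}$ lies in the ball of radius $1/2$, and its volume in $P_lV$ is a constant times $\chi_j$. The density of $P_lG$ is bounded below on bounded subsets of $P_lV$, independently of $R$. So $z+P_lG$ falls in the ellipsoid with probability at least $c_3\chi_j$, where $c_3\in(0,1]$ does not depend on $R$. (If $P_lV=\{0\}$, the probability is one.)

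If this happens and $\omega\le\sqrt\eta$, then (9) gives

$$|Z_l(Rk)|\le\tfrac12+R^{1/2}\|L\|\,(\eta+\sqrt\eta+o(1))\le1$$

for small $\eta$. The conditional probability that $\omega>\sqrt\eta$ is at most $C_R\sqrt\eta$. Take $R$ so large that $R^{-\epsilon}\le c_3/2$. Then take $\eta$ so small that $C_R\sqrt\eta\le c_3\chi_j/2$ for each of the finitely many possible values of $\chi_j$. The claim follows.

*Step 4: the total cost.* By Step 3,

$$\Pr{}'(\Omega_{j+1})\ge R^{-\epsilon}\chi_j\Pr{}'(\Omega_j)-\Pr{}'(\Omega_0\text{ and an accident in }(k_j,k_{j+1}]).$$

We have $\Pr'(\Omega_0)\ge n^{-2\gamma C_1}$, $R^{j^*}\le Rn$ and

$$\prod_j\chi_j\ge\prod_{l\ge1}t_l^{-d_l(\mu_l+1/2)}=n^{-\Lambda-\gamma d}.$$

With Step 1, this gives $\Pr'(\Omega_{j^*})\ge n^{-\Lambda-O(\gamma)}$ for large $n$.

On $\Omega_{j^*}$, Step 2 shows that $\tau(\mathcal N,m)>n$. It also shows that, for $k_0\le k<k_{j^*}$,

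$$\bar w_k\ge1-\sum_{a\in B:\ k<n_a}\frac{q_{a,0}\,\pi_a(x_k)}{Q_k^{i(a)}}=1-\sum_{a\in B:\ k<n_a}\frac{\kappa_a+o(1)}k.$$

Hence $\prod_k\bar w_k\ge\prod_an_a^{-\kappa_a-o(1)}\ge n^{-\sum_a(\kappa_a-\alpha_a)-O(\gamma)}$. Since $w_k\le1$, identity (6) gives $\Pr(\tau(\mathcal N,m)>n)\ge n^{-\beta-O(\gamma)}$. Let $\gamma\downarrow0$. ∎

**Proof of Theorem 1:** Part B) is Proposition 3, since $\tau(\mathcal N,m)$ is nondecreasing in $m$.

For A), take $\delta$ and $C\ge\max(\beta,1)$ from Proposition 2. Put $\gamma=\epsilon/C$ and $m'=\lceil mn^\gamma\rceil$. By Azuma's inequality, outside a negligible event,

$$\Big|Q^i_k-Q^i_0-\sum_{j<k}v^i(x_j)\Big|\le k^{2/3}\qquad\text{for all }i\text{ and all }k\ge n^\gamma.\tag{14}$$

If also $\tau(\mathcal N,m)>n$, then for $m'\le k\le n$,

$$|Q^i_k/k-v^i(\bar x)|\le\sup_{x\in\mathcal N}|v^i(x)-v^i(\bar x)|+o(1).$$

So $\mathcal S_\delta(m',n)$ occurs, provided $n$ is large and $\mathcal N$ is small in terms of $\delta$ alone. Proposition 2 bounds its probability by $C(2m)^Cn^{-\beta+2\epsilon}$. If $m'>n$, this bound exceeds one. This proves A).

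For C), Lemma 1 shows that $J$ is hyperbolic. Fix a small $\delta_1$ such that the only complete orbit of $\varphi$ in the closed ball of radius $2\delta_1$ is $0$. Fix $\mathcal N$ so that the preceding argument gives $\mathcal S_{\delta_1}(m',n)$, whatever the value of $\gamma$.

Now let $\epsilon$ be given, with $\delta$, $C$ and $\gamma$ as before. By compactness there is an integer $R_0\ge2$ such that every orbit which stays in the $2\delta_1$-ball for time $2\log R_0$ is within $\delta/2$ of $0$ at the halfway time. Apply Lemma 2(i), with $R=R_0^2$, at every $k\in[m',n/R_0^2]$. On $\mathcal S_{\delta_1}(m',n)$, outside a negligible event, it gives $|y_{R_0k}|\le\delta/2+o(1)$ for all these $k$. Steps have size $o(1)$, so $\mathcal S_\delta(R_0m',\lfloor n/(2R_0)\rfloor)$ occurs. Proposition 2 again gives the required bound, which is trivial if this interval is empty. ∎

## 4 An Application

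Hopkins and Posch used their theorem to show that learning converges to a pure equilibrium in generic rescaled partnership games. Theorem 1 lets us ask how long this takes. We work with the larger class of weighted potential games of Monderer and Shapley (1996).

**Definition 2** *A game is a weighted potential game if there are a function $\Psi$ on pure profiles and constants $c^i>0$ such that $u^i(s)-c^i\Psi(s)$ does not depend on the action of player $i$.*

Suppose that all mean payoffs are positive, that some player has at least two actions, and that every rest point is hyperbolic. The rest points are then finite in number. The face Jacobian has zero trace, because a player's payoffs do not depend on her own mixture and are equal across her support. So the rest points with $\beta=0$ are exactly the strict equilibria.

Let $\beta_*>0$ be the least escape exponent among the other rest points. Fix a neighbourhood $\mathcal N$ of the set of strict equilibria whose closure contains no other rest point. The *settling time* is $T=\sup\{n:x_n\notin\mathcal N\}$, with $\sup\emptyset=0$.

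**Proposition 4** *In a weighted potential game satisfying these assumptions, there is $c>0$ such that, as $n\to\infty$,*

$$n^{-\beta_*-o(1)}\le\Pr(T\ge n)\le n^{-c}.$$

**Proof:** The lower bound is Theorem 1B). For the upper bound, extend $\Psi$ multilinearly to $\Delta$. Along (5),

$$\dot\Psi=\sum_a\frac{x_a\,(u_a-v^{i(a)})^2}{c^{i(a)}S^{i(a)}},$$

which is positive unless $x$ is a rest point.

Surround the rest points by disjoint closed balls in $\Delta$. At an unstable point, take the ball so small that Theorem 1A) holds with $\epsilon=\beta_*/2$ and a common constant $C$. At a strict equilibrium, take it inside $\mathcal N$ and so small that its centre is the unique maximiser of $\Psi$ on it.

Inside each ball choose a concentric open *core*, so small that solutions starting there with $S^i\ge\frac12\min_su^i(s)$ remain within half the radius for time $\log2$. At a strict equilibrium, require also that the infimum of $\Psi$ on the core exceed its supremum on the outer half of the ball.

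Fix $\gamma>0$. By (14) and Lemma 2(i), outside a negligible event, the following holds for every $k\ge n^\gamma$: we have $Q^i_k/k\ge\frac12\min_su^i(s)$, and on $[k,2k]$ the process is within $k^{-1/3}$ of the solution of (5) started at time $k$.

Consider the blocks $[k,2k]$ with $k\ge n^\gamma$ a power of two. On each block $\Psi$ falls by at most $O(k^{-1/3})$, and these losses sum to $o(1)$. If a block starts outside all cores, $\Psi$ rises by at least a fixed amount. So at most $H$ blocks start outside the cores, where $H$ depends on neither $n$ nor $\gamma$ once $n$ is large. Every other block is spent in a single ball. If a block starts in the core of a strict equilibrium, the process never leaves that ball, since its steps are $o(1)$ and it cannot reach the outer half.

Put $\theta=\min\{1/2,\beta_*/(4C)\}$ and $\gamma=\theta^{2H+2}$. Consider the intervals $[n^{\theta^{j+1}},n^{\theta^j}]$ for $0\le j\le2H$. For large $n$ each block meets at most two of them, so one of them meets only blocks that start in cores. If $T\ge n$, this interval is spent in the ball of a single unstable point. By Theorem 1A), that has probability

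$$O\big(n^{\theta^j(C\theta-\beta_*/2)}\big)=O\big(n^{-\theta^{2H}\beta_*/4}\big).$$

Sum over $j$ and over the unstable points. ∎

By (4), raising the initial propensities increases the exponent at every rest point that is not a Nash equilibrium. It has no effect at a mixed equilibrium. In the simplest games, the mixed equilibrium alone makes learning very slow.

**Corollary 2** *In every $2\times2$ game with positive mean payoffs and two strict equilibria, $T$ is almost surely finite but $E\,T=\infty$, whatever the positive initial propensities.*

**Proof:** Place the strict equilibria on the diagonal. Let $A=(a_{jk})$ and $A'=(a'_{jk})$ be the two players' mean payoffs, with the player's own action as first index. Put $g_1=a_{11}-a_{21}>0$ and $g_2=a_{22}-a_{12}>0$, and define $g_1',g_2'$ likewise.

At the mixed equilibrium, player 2 uses her first action with probability $g_2/(g_1+g_2)$, and player 1 earns $\det A/(g_1+g_2)$. The same holds with the roles exchanged. The Jacobian of (3) has zero diagonal, and its eigenvalues are $\pm\mu$, where

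$$\mu^2=\frac{g_1g_2}{\det A}\cdot\frac{g'_1g'_2}{\det A'}.$$

Since $\det A=g_1g_2+a_{12}g_1+a_{21}g_2>g_1g_2$, and likewise for $A'$, we have $0<\mu<1$.

The game is a weighted potential game, with weights $g_1+g_2$ and $g_1'+g_2'$, and its five rest points are hyperbolic. So Proposition 4 applies with $\beta_*\le\mu<1$. Its upper bound gives $T<\infty$, and its lower bound gives $\sum_n\Pr(T\ge n)=\infty$. ∎

For example, if matching pays 4 and mismatching pays 2, play is still unsettled in period $n$ with probability at least $n^{-1/3-o(1)}$.

Unlike those of Theorem 1, the two bounds in Proposition 4 need not match. A long stay at one rest point can reduce the probability of an action that is needed to leave the next, so the delays along a chain of rest points interact. We leave open the exact exponent of the settling time.
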